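# The Sharp Sustainability Threshold of Reputation Protocols for Patient Workers in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

*Abstract*—A crowdsourcing website that pays a flat price in advance can deter free-riding by isolating workers who receive bad reports. Zhang and van der Schaar asked when this makes a worker exert effort on every task, and gave implicit conditions for one family of reputation ladders. We answer the question to leading order, as workers become patient, over all isolation protocols to which the website can commit, with arbitrary memory, randomization and disclosure. Let $c$ be the cost of effort, $u$ the worker's net gain from a task, and $\delta$ his discount factor. Let $\alpha<1/2$ be the error probability of the binary reports, assumed bounded away from zero. As $\delta\to1$, the supremum of the sustainable values of $c/u$ is

$$(k^*+o(1))\,\frac{1-2\alpha}{\sqrt{\alpha(1-\alpha)(1-\delta)}},$$

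where $k^*$ is an explicitly defined universal constant, numerically about $0.39$. The bound is approached by a reputation ladder that is hidden from the worker, under which effort is optimal after every history. For fixed $\alpha$, protocols that disclose all their information sustain only bounded values of $c/u$.

## I. Introduction

On many crowdsourcing websites a worker is paid before anyone knows whether his work is good. The website then has one instrument against free-riding: it can withhold future tasks. This instrument is weak when the price barely covers the cost of effort, because exclusion then costs the worker little. It is also weak when requesters' reports are unreliable. A designer therefore needs to know how thin the margin and how noisy the reports can be before no protocol works.

Zhang and van der Schaar [1] studied this question using the social norms of Kandori [2]. Their existence theorem [1, Theorem 3] gives threshold conditions on the cost-to-price ratio, the discount factor and the error probability. Its statement leaves the thresholds implicit, and it covers a two-parameter family of ladders on which each worker knows his position. Later rating protocols [3], [4] address service exchange, where users act on both sides of the market. For a single long-lived agent with public feedback, the limits are understood through the work of Fudenberg and Levine [5] and Dellarocas [6].

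Withholding feedback is known to relax those limits. The idea goes back to Abreu, Milgrom and Pearce [7]. For private evaluations, Fuchs [8] showed that it suffices to pay a constant wage and give no feedback until dismissal. Sugaya and Wolitzky [9] studied how fast efficiency can be approached when feedback is withheld.

The closest result on existence that we know is the inequality of Sugaya and Wolitzky [10], which bounds incentives in terms of discounting, monitoring precision and payoff variance. In the present model it gives the bound in the abstract with $1$ in place of $k^*$. Their accompanying folk theorem shows that the inequality captures the right tradeoff between patience and precision, but it does not locate the boundary of sustainability.

This paper locates that boundary. Its contributions are the following.

(1) We prove that, as $\delta\to1$, no protocol improves on the constant $k^*$, whatever it remembers or discloses.

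(2) We construct a hidden ladder that attains every smaller constant and keeps a positive fraction of workers active. Its incentive constraints hold exactly, including after the worker's own deviations.

(3) Both results are uniform over error probabilities in $[\alpha_0,1/2)$, for any fixed $\alpha_0>0$. They therefore also give the exact limiting cost-to-price threshold when tasks become frequent and single reports become uninformative.

As in [1], payments are flat and effort is required on every task. Unlike [1], we let the website keep reports and reputations confidential. Proposition 1 shows that the improvement is impossible under full disclosure.

Section II presents the model. Section III states the threshold and the protocol. Section IV treats revenue, Section V gives numerical values, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Setup

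Time is discrete. There is a continuum of identical long-lived workers and an excess of requesters, so we may follow a single worker. In each period he is either *active* and receives one task, or *isolated* and receives none. The requester pays $p$ in advance. The worker receives $\lambda p$, where $\lambda\in[0,1]$, and the website keeps the rest.

### B. Stage Game

An active worker privately chooses high effort $H$ or low effort $L$. High effort costs $c>0$ and gives the requester a benefit $V>c$. Low effort has no cost and no benefit. We write

$$u=\lambda p-c,\qquad r=c/p .$$

Each task produces a report $y\in\{0,1\}$, where $1$ means negative. Given the effort, the report is independent of the past. It is negative with probability $\alpha$ under $H$ and $1-\alpha$ under $L$, where $0<\alpha<1/2$. Put

$$x=\frac{\alpha-y}{\sqrt{\alpha(1-\alpha)}},\qquad \chi=\frac{1-2\alpha}{\sqrt{\alpha(1-\alpha)}}.$$

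Under $H$, the score $x$ has mean $0$ and variance $1$. The likelihood ratio of $L$ against $H$ is $1-\chi x$.

### C. Protocols

A *protocol* is any rule that determines, from past reports and the administrator's random draws, whether the worker is active and what message he receives. The administrator commits to the rule. The worker knows the rule and observes only his status, his messages and his own actions.

A protocol is *open* if the messages disclose all reports and random draws as they occur. It is *sealed* if there are no messages. The ladders of [1] are open protocols.

### D. Utilities

The worker earns $u$ from high effort, $u+c$ from low effort and $0$ in isolation. He maximizes his expected discounted utility with discount factor $\delta\in(0,1)$. Throughout,

$$\varepsilon=1-\delta .$$

A *compliant* worker chooses $H$ on every task. The *active fraction* $A$ is the upper limit of the time average of his probability of being active. The website's revenue is $(1-\lambda)pA$. At $\lambda=1$, social welfare is $(V-c)A$.

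## III. Optimal Design of Sustainable Protocols

### A. Defining sustainable protocols

**Definition 1 (Sustainable Protocol).** A protocol is sustainable if the worker receives a task with positive probability and compliance maximizes his utility among all strategies.

If $u\le0$, always choosing $L$ beats compliance, so we assume $u>0$. The following benchmark is an instance of the standard argument in [5], [6].

**Proposition 1.** A sustainable open protocol exists if and only if

$$\frac cu\le\frac{\delta(1-2\alpha)}{1-\delta+\delta\alpha}.\tag{1}$$

*Proof:* See Appendix A. ∎

At $\lambda=1$, condition (1) reads $r\le\delta(1-2\alpha)/(1-\delta\alpha)$. Hence no open protocol is sustainable at any discount factor when $r\ge(1-2\alpha)/(1-\alpha)$.

### B. Problem formulation

We measure the difficulty of an instance by its *load*

$$k=\frac{c\sqrt\varepsilon}{u\chi}.$$

The design problem is to find the largest load that any protocol can sustain.

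To state the answer, take $\nu>0$, put $\gamma=1+\nu$, and define

$$\psi(\theta)=\int_0^\infty t^{1/\gamma-1}e^{-t^2/(4\gamma)-t\theta}\,dt,\qquad \theta\in\mathbb R .$$

Appendix B shows that the equation $\psi'(b)=2\gamma b\,\psi(b)$ has a unique solution $b=b(\nu)$, and that $b<0$. Set

$$m(\nu)=-\nu\,b(\nu),\qquad k^*=\sup_{\nu>0}m(\nu).\tag{2}$$

On the time scale $1/\varepsilon$, the parameter $\nu$ will be the rate at which compliant workers are removed. The parameter $\gamma$ will be the rate at which old reports fade, and $b$ the reputation at which removal occurs.

### C. The design of optimal sustainable protocols

We begin with the bound that applies to every protocol.

**Proposition 2.**

(1) If a sustainable protocol exists, then $k\le1$.

(2) Fix $\alpha_0\in(0,1/2)$. Along any sequence of instances that admit sustainable protocols and have $\delta\to1$ and $\alpha\in[\alpha_0,1/2)$, we have $\limsup k\le k^*$.

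*Proof:* See Appendix C. ∎

This bound uses only deviations on a single task. Attaining it requires more, because a worker who shirks and is not isolated learns something about his hidden reputation. He could exploit that knowledge by shirking again. We use two functions to prevent this: $w$ prescribes his continuation utility, and $Q$ bounds his optimism.

**Lemma 1.** Fix $\nu>0$ and $0<m'<m(\nu)$. There are $K>b$ and smooth functions $w$ and $Q>0$ on $\mathbb R$ with the following properties.

(1) $\frac12w''-\gamma\theta w'=w-1$, $w(b)=0$, and $w'(b)>0>w'(K)$. Moreover, $w>0$ on $(b,K]$ and $w''<0$ on $[b,K]$.

(2) $Q(b)=1$ and $Q'(b)>0$. On $[b,K]$,

$$(\ln Q)''<0,\qquad \left(\frac{\frac12Q''+\gamma\theta Q'}{Q}\right)'<0 .$$

(3) $w'(b)+\int_b^K w''(\theta)Q(\theta)\,d\theta>m'$.

*Proof:* See Appendix B. ∎

Given these objects, put

$$\Delta=\sqrt{\frac{\varepsilon}{\alpha(1-\alpha)}},\quad a=\alpha\Delta-\gamma b\varepsilon,\quad d(\theta)=\frac{\gamma(\theta-b)\varepsilon}{\Delta},\quad \hat w=(1-\varepsilon^{1/4})w .$$

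The *sealed ladder* with isolation length $\ell$ runs in rounds. At task $n=0,1,\dots$ of a round, the worker's hidden reputation lies in the finite set

$$\Theta_n=(b+na+\Delta\mathbb Z)\cap[b+2\Delta,K].$$

The rules are as follows.

- *Start.* Let $\theta^*>b$ maximize $Q$ on $[b,K]$. Draw $\theta_0\in\Theta_0$ afresh, with $\Pr(\theta_0\ge\theta)=Q(\max\{\theta,\theta^*\})/Q(\theta^*)$ for $\theta\in\Theta_0$.

- *Update.* After report $y_n$, draw an independent $e_n\in\{0,1\}$ with mean $d(\theta_n)$. Form
$$\tilde\theta=\theta_n+a-\Delta y_n-\Delta e_n .$$
Let $[\tilde\theta]$ be the nearest point of $\Theta_{n+1}$. It differs from $\tilde\theta$ only at the ends of the ladder.

- *Retention.* Define $U(\theta)=\varepsilon+\delta\,\mathbb E[\hat w(\tilde\theta)\mid\theta_n=\theta,H]$. With probability
$$\pi(\tilde\theta)=\hat w(\tilde\theta)/U([\tilde\theta]),\tag{3}$$
the worker stays active and $\theta_{n+1}=[\tilde\theta]$. Otherwise he is isolated for $\ell$ periods, after which a new round starts.

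Several ingredients are classical. Rule (3) is the promised-utility method [11], here applied to a hidden state. The reputation is a lattice version of an exponentially weighted rating, a form that also arises in [12]. The random start follows Pollak's device of starting a detection statistic from its quasi-stationary law [13].

**Proposition 3.** Fix $\alpha_0\in(0,1/2)$, $\nu>0$ and $0<m'<m(\nu)$. There are $\varepsilon_0>0$ and $C_0<\infty$ such that the following holds whenever $\varepsilon<\varepsilon_0$, $\alpha\in[\alpha_0,1/2)$ and $k\le(1-\delta^\ell)m'$. The sealed ladder is well defined, compliance is optimal after every history of the worker, and $A\ge1/(1+C_0\varepsilon\ell)$.

*Proof:* See Appendix D. ∎

The two propositions give our main result.

**Theorem 1 (Sharp Threshold for Sustainable Protocols).** The constant $k^*$ lies in $(0,1]$. For every $\alpha_0\in(0,1/2)$ and $\eta>0$, there are $\delta_0<1$ and $C<\infty$ such that, for all $\delta>\delta_0$, all $\alpha\in[\alpha_0,1/2)$ and all $c,u>0$:

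(1) If $k\ge k^*+\eta$, no protocol is sustainable.

(2) If $k\le k^*-\eta$, some sealed ladder is sustainable. Under it compliance is optimal after every history, and

$$A\ge\frac1{1+C(k+\varepsilon)} .$$

*Proof:* Since $b<0$, we have $k^*>0$. By Proposition 3 with $\ell$ large, every positive load below $m(\nu)$ is sustainable when $\varepsilon$ is small. Proposition 2(1) then gives $k^*\le1$. Statement (1) follows from Proposition 2(2).

For statement (2) we may assume $\eta<k^*$. Choose $\nu$ and $m'$ with $k^*-\eta<m'<m(\nu)$. Let $\ell$ be the least integer with $(1-\delta^\ell)m'\ge k$. Since $\delta^\ell\le e^{-\varepsilon\ell}$,

$$\varepsilon\ell\le\varepsilon+\ln\frac{m'}{m'-k}\le\varepsilon+\frac{k}{m'-k^*+\eta}.$$

Now apply Proposition 3. ∎

Thus, for patient workers, cost, price, patience and accuracy affect existence to leading order only through the load. To compare with [1, Theorem 3], set $\lambda=1$ and let $\bar r(\delta,\alpha)$ be the supremum of the cost-to-price ratios at which some protocol is sustainable.

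**Corollary 1.**

(1) For fixed $\alpha$, as $\delta\to1$,

$$1-\bar r(\delta,\alpha)=(1+o(1))\,\frac{\sqrt{\alpha(1-\alpha)(1-\delta)}}{k^*(1-2\alpha)} .$$

(2) If $\delta\to1$ and $\alpha\to1/2$ with $\chi^2/(1-\delta)\to J\in(0,\infty)$, then

$$\bar r(\delta,\alpha)\to\frac{k^*\sqrt J}{1+k^*\sqrt J}.$$

*Proof:* Here $c/u=r/(1-r)$, so Theorem 1 gives $\bar r/(1-\bar r)=(k^*+o(1))\chi/\sqrt\varepsilon$ in both regimes. ∎

For open protocols, the threshold tends to $(1-2\alpha)/(1-\alpha)$ in the first regime and to $0$ in the second.

## IV. Consequences for Revenue Maximization

A website that seeks revenue wants to leave workers as small a share of the price as it can. Let $\lambda_{\min}$ be the infimum of the shares at which some protocol is sustainable.

**Proposition 4.** Fix $p>c$ and $\alpha$. As $\delta\to1$,

$$\lambda_{\min}-r=(1+o(1))\,\frac{r\sqrt{1-\delta}}{k^*\chi}.$$

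Sealed ladders can earn revenue $p-c-O((1-\delta)^{1/4})$. Every sustainable open protocol earns less than $p-c-\alpha c/(1-2\alpha)$.

*Proof:* The identity $\lambda-r=r\sqrt\varepsilon/(k\chi)$ and Theorem 1 give the first claim. For the second, choose $u=(p-c)\varepsilon^{1/4}$. Then $k=O(\varepsilon^{1/4})$, so Theorem 1(2) gives $A=1-O(\varepsilon^{1/4})$, and revenue equals $(p-c-u)A$. For the third, (1) implies $u>\alpha c/(1-2\alpha)$. ∎

We do not claim that this rate of convergence for revenue is optimal.

## V. Illustrative Results

The number $\sqrt\gamma\,b(\nu)$ is the real zero of the Hermite function of order $\nu/(1+\nu)$. Evaluating its power series gives Table 1. The values are numerical approximations, and no proof uses them.

Table 1. The load attainable at removal rate $\nu$

| $\nu$ | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| $m(\nu)$ | 0.327 | 0.382 | 0.391 | 0.385 | 0.362 |

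The table indicates $k^*\approx0.39$, reached near $\nu=1.4$. The interior maximum reflects two opposing effects. When removal is rare, a single report seldom matters. When removal is frequent, the worker has little future to lose.

For example, take $\alpha=0.2$. Open protocols require $r<0.75$ however patient the worker is. By Corollary 1, the threshold over all protocols is approximately $1-1.7\sqrt{1-\delta}$ as $\delta\to1$.

## VI. Conclusion

We determined, to leading order in the patient limit, when flat payments and isolation can sustain effort on every task. The threshold is a single universal constant for the load, and a hidden ladder approaches it. The result assumes commitment, binary reports with error probability bounded away from zero, and the ability to keep reports confidential. We have not determined the exact threshold at a fixed discount factor. Equilibria that tolerate low effort on some tasks fall outside Definition 1 and are not covered.

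## Appendix A. Proof of Proposition 1

Put $\Gamma=c/(\delta(1-2\alpha))$. In a sustainable open protocol, let $\bar W>0$ be the essential supremum of the compliant continuation utility over all dates and histories.

At an active history, let $W^+$ and $W^-$ be the expected continuation utilities after a positive and a negative report. The worker knows the history, so compliance requires $W^+-W^-\ge\Gamma$ almost surely. In particular $\bar W\ge\Gamma$. His utility at that history is

$$u+\delta W^+-\delta\alpha(W^+-W^-)\le u+\delta\bar W-\delta\alpha\Gamma .$$

At an isolated history it is at most $\delta\bar W<\bar W$. Hence

$$(1-\delta)\Gamma\le(1-\delta)\bar W\le u-\delta\alpha\Gamma,$$

which gives (1).

Conversely, isolate the worker forever after his first negative report. Then $W^-=0$ and $W^+=u/(1-\delta+\delta\alpha)$. Under (1) we have $W^+\ge\Gamma$, so the protocol is sustainable by the one-shot deviation principle. ∎

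## Appendix B. The Constant and the Proof of Lemma 1

### Basic identities

Fix $\nu>0$. Write $m=m(\nu)$ and $\omega(\theta)=e^{-\gamma\theta^2}$.

The function $\psi$ is smooth, positive, strictly decreasing and convex. It and each of its derivatives are bounded on every right half-line. Integrating the $t$-derivative of $t^{1/\gamma}e^{-t^2/(4\gamma)-t\theta}$ over $(0,\infty)$ gives

$$\tfrac12\psi''-\gamma\theta\psi'=\psi .$$

Define $\phi=(\gamma\theta\psi-\frac12\psi')/\nu$. Direct differentiation gives

$$\phi'=\psi,\qquad \tfrac12\phi''-\gamma\theta\phi'+\nu\phi=0,\qquad(\omega\psi)'=-2\nu\omega\phi.\tag{4}$$

Thus $\phi$ is strictly increasing. Also $\phi(0)>0$, and $\phi'\ge\psi(0)$ on $(-\infty,0]$. So $\phi$ has exactly one zero $b$, and $b<0$. This is the number used in (2).

Put

$$v=1-\frac{\psi}{\psi(b)},\qquad G=\frac{\omega\psi}{\omega(b)\psi(b)} .$$

Then $\frac12v''-\gamma\theta v'=v-1$, with $v(b)=0$, $v'>0$ and $v'(b)=-2\gamma b$. Differentiating this equation shows that

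$$(\omega v'')'=2(1+\gamma)\omega v'.\tag{5}$$

The same identity holds for every solution of that equation.

By (4), $G$ decreases from $1$ to $0$ on $[b,\infty)$. By (4) and (5),

$$[\omega(v''\phi-v'\psi)]'=4\gamma\,\omega v'\phi .$$

Integrating over $[b,\infty)$ yields

$$\int_b^\infty v'\,(-G')\,d\theta=\frac{\nu v'(b)}{2\gamma}=m.\tag{6}$$

### Construction of $w$

Let $\zeta$ solve $\frac12\zeta''-\gamma\theta\zeta'=\zeta$ with $\zeta(b)=0$ and $\zeta'(b)=1$. Since $(\omega\zeta')'=2\omega\zeta$, on $(b,\infty)$ we have $\zeta>0$ and $\zeta'\ge\omega(b)/\omega$. In particular $\zeta'\to\infty$.

Set $w=v-\eta_1\zeta$ for a small $\eta_1>0$. It satisfies the required differential equation, with $w(b)=0$ and $w'(b)>0$. Its derivative has a first zero $K_0>b$, and $K_0\to\infty$ as $\eta_1\to0$.

At that zero, $w''(K_0)=2(w(K_0)-1)<0$. By (5) applied to $w$, the function $\omega w''$ is increasing on $[b,K_0]$. Hence $w''<0$ throughout this interval. Integration by parts gives

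$$w'(b)+\int_b^{K_0}w''G=\int_b^{K_0}w'\,(-G').$$

The last integrand is nonnegative. By Fatou's lemma and (6), the integral exceeds $m'$ for small $\eta_1$. Fix such an $\eta_1$ and take $K$ slightly larger than $K_0$. Then property (1) holds, and property (3) holds with $G$ in place of $Q$.

### Construction of $Q$

For any smooth $g$, the function $Q(\theta)=\exp(-\int_b^\theta g)$ satisfies

$$\frac{\frac12Q''+\gamma\theta Q'}Q=N(g):=\tfrac12(g^2-g')-\gamma\theta g .$$

Let $g_0=-G'/G=2\nu\phi/\psi$. By (4), $N(g_0)=-\nu$ and $g_0(b)=0$. Also

$$g_0'=2\nu(\psi^2-\phi\psi')/\psi^2>0\quad\text{on }[b,K].$$

Let $z$ solve the linear equation $(g_0-\gamma\theta)z-\frac12z'=\theta$ with $z(b)=1$. Take $g=g_0-\eta_2z$. Then

$$N(g)=-\nu-\eta_2\theta+\tfrac12\eta_2^2z^2 .$$

For small $\eta_2>0$ we have $g(b)<0$, and both $g'>0$ and $N(g)'<0$ on $[b,K]$. This is property (2). As $\eta_2\to0$, $Q$ converges to $G$ uniformly on $[b,K]$, so property (3) also holds. ∎

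## Appendix C. Proof of Proposition 2

### Step 1: Reduction to survival weights

This step parallels the reduction to dismissal rules in [8]. Number the worker's tasks $0,1,\dots$, and let $T_n$ be the date of task $n$, with $T_n=\infty$ if it never occurs. This date is a function of the administrator's random draws and the reports $y_0,\dots,y_{n-1}$. Averaging over the draws only, define

$$q_n(y_0,\dots,y_{n-1})=\mathbb E\,\delta^{T_n-n}.$$

Since $T_{n+1}\ge T_n+1$, we have $0\le q_{n+1}\le q_n$ pointwise. Sustainability gives $q_0>0$, so we may rescale to $q_0=1$.

From now on, expectations of the $q_n$ are over independent reports generated by $H$. Up to the rescaling, compliance yields $u\sum_n\delta^n\mathbb Eq_n$. Under any disclosure policy, the worker can choose $L$ on task $n$ alone. This multiplies the law of the reports by $1-\chi x_n$ and changes his utility by

$$c\delta^n\mathbb Eq_n-u\chi\sum_{j\ge1}\delta^{n+j}\,\mathbb E[q_{n+j}x_n].$$

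The change cannot be positive. Therefore

$$k\,\mathbb Eq_n\le\sqrt\varepsilon\sum_{j\ge1}\delta^j\,\mathbb E[q_{n+j}x_n]\qquad(n\ge0).\tag{7}$$

### Step 2: A stationary solution

Let $\mathcal Q$ be the set of all sequences with $q_0=1$ and $0\le q_{n+1}\le q_n$ that satisfy (7). It is nonempty and convex. It is compact in the product topology, because the series in (7) converge uniformly.

On $\mathcal Q$, inequality (7) at $n=0$ forces $\mathbb Eq_1>0$. Define

$$(\Phi q)_n(y_1,\dots,y_n)=\frac{\mathbb E_{y_0}\,q_{n+1}(y_0,y_1,\dots,y_n)}{\mathbb Eq_1}.$$

This map is continuous. It sends $\mathcal Q$ into itself, since constraint $n$ for $\Phi q$ is constraint $n+1$ for $q$. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. This is a standard way to produce quasi-stationary laws; see [14]. Let $q$ be a fixed point and put $s=\mathbb Eq_1\in(0,1]$.

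Each $q_n/s^n$ is then a probability density on $n$ reports, relative to their law under $H$. Integrating out the oldest report from $q_{n+1}/s^{n+1}$ gives $q_n/s^n$. Kolmogorov's extension theorem provides a random sequence of scores $(\dots,X_{-2},X_{-1})$ whose last $n$ terms have this law for every $n$. Put

$$\beta=\delta s,\qquad Y=\sqrt\varepsilon\sum_{j\ge1}\beta^jX_{-j}.$$

Inequality (7) at $n=0$ says that

$$k\le\mathbb EY.\tag{8}$$

Next, $s\cdot q_{n+1}/s^{n+1}\le q_n/s^n$. Apply this to the truncations of $Y$, which converge uniformly. For every continuous $f\ge0$ we obtain

$$s\,\mathbb Ef(Y)\le\mathbb Ef\big(\beta(Y+\sqrt\varepsilon\,x)\big),\tag{9}$$

where $x$ is an independent score generated by $H$.

Taking $f(\theta)=\theta^2$ gives $(1-\delta^2s)\,\mathbb EY^2\le\varepsilon$. Write $\nu_\varepsilon=(1-s)/\varepsilon$. Since $1-\delta^2s\ge\max\{\varepsilon,1-s\}$,

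$$k^2\le\mathbb EY^2\le\frac1{\max\{1,\nu_\varepsilon\}}.\tag{10}$$

This proves statement (1).

### Step 3: The sharp test function

For statement (2), pass to a subsequence on which $k$ converges to its upper limit. We may assume this limit is positive. By (10), $\nu_\varepsilon$ is bounded, so we may also assume $\nu_\varepsilon\to\nu_\infty\in[0,\infty)$.

Fix $\eta>0$ and use the objects of Appendix B with $\nu=\nu_\infty+\eta$. Define

$$f_0(\theta)=\begin{cases}\theta-b-\phi(\theta)/\psi(b),&\theta\ge b,\\0,&\theta<b.\end{cases}$$

On $[b,\infty)$ we have $f_0'=v$. Hence $f_0\ge0$, $0\le f_0'\le1$, and $f_0'$ is Lipschitz on $\mathbb R$.

Write $\mathcal Lf=\frac12f''-\gamma\theta f'+\nu f$. For $\theta>b$, identity (4) gives $\mathcal Lf_0=m(\nu)-\theta$. For $\theta<b$, we have $\mathcal Lf_0=0\le m(\nu)-\theta$.

Let $f$ be the convolution of $f_0$ with a smooth probability density supported on $[-\eta,\eta]$. Then $f\ge0$, $0\le f'\le1$, the derivatives $f''$ and $f'''$ are bounded, and

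$$\mathcal Lf(\theta)\le m(\nu)-\theta+(1+\gamma)\eta\qquad(\theta\in\mathbb R).\tag{11}$$

Write $\beta=1-\gamma_\varepsilon\varepsilon$, so that $\gamma_\varepsilon\to\gamma-\eta$. Expand the right side of (9) by Taylor's formula. The score $x$ has mean $0$ and variance $1$, and is bounded in terms of $\alpha_0$. Also $\mathbb EY^2\le1$. After division by $\varepsilon$ we get

$$0\le\mathbb E\big[\tfrac12f''(Y)-\gamma_\varepsilon Yf'(Y)+\nu_\varepsilon f(Y)\big]+O(\sqrt\varepsilon).$$

Eventually $\nu_\varepsilon\le\nu$. Since $f\ge0$ and $\mathbb E|Yf'(Y)|\le1$, the right side is at most $\mathbb E\,\mathcal Lf(Y)+\eta+o(1)$. By (8) and (11),

$$k\le m(\nu)+(2+\gamma)\eta+o(1)\le k^*+(3+\nu_\infty+\eta)\eta+o(1).$$

Let $\varepsilon\to0$ and then $\eta\to0$. ∎

## Appendix D. Proof of Proposition 3

Throughout, $\varepsilon$ is sufficiently small. All constants and error terms depend only on $\alpha_0$ and on the fixed objects of Lemma 1. In particular, they are uniform in $n$, $\ell$, $k$ and $\alpha\in[\alpha_0,1/2)$. Note that $\Delta$ and $a$ are positive and of order $\sqrt\varepsilon$, and that $0\le d=O(\sqrt\varepsilon)$ on $[b,K+1]$.

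Fix $b_1\in(b,K)$ such that $Q'>0$ on a neighborhood of $[b,b_1]$.

### Step 1: The protocol is well defined and keeps its promises

Under $H$, the increment $\tilde\theta-\theta_n$ has mean $-\gamma\theta_n\varepsilon$, second moment $\varepsilon+O(\varepsilon^{3/2})$, and size $O(\sqrt\varepsilon)$. Taylor's formula and Lemma 1(1) give

$$U=\hat w+\varepsilon\big(1-\hat w+\tfrac12\hat w''-\gamma\theta\hat w'\big)+O(\varepsilon^{3/2})=\hat w+\varepsilon^{5/4}+O(\varepsilon^{3/2}).\tag{12}$$

We always have $b<\tilde\theta\le K+a$, so $\hat w(\tilde\theta)>0$. Rounding moves $\tilde\theta$ upward only near $b$, where $w$ increases. It moves $\tilde\theta$ downward only near $K$, where $w$ decreases. Hence $\hat w(\tilde\theta)\le\hat w([\tilde\theta])$, and (12) shows that $0<\pi<1$. It also gives

$$\pi(\theta)=1-O(\varepsilon^{5/4})\qquad\text{for }\theta\in\Theta_{n+1},\ \theta\ge b_1.\tag{13}$$

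By (3),

$$U(\theta)=\varepsilon+\delta\,\mathbb E\big[\pi(\tilde\theta)U([\tilde\theta])\mid\theta_n=\theta,H\big].$$

Let $\tau$ be the number of tasks that a compliant worker has left in the round, including the current one. Iterating the last identity yields

$$U(\theta)=\mathbb E[1-\delta^\tau\mid\theta_n=\theta].\tag{14}$$

### Step 2: No sequence of efforts makes the worker too optimistic

For a finite measure $\mu$ on $\Theta_n$, write $M(\theta)=\mu([\theta,\infty))$. Call $\mu$ *admissible* if $M/Q$ is nonincreasing on $\Theta_n$. This is a variant of the hazard rate order [15]. Equivalently, whenever $\theta$ and $\theta+\Delta$ both lie in $\Theta_n$,

$$\mu(\{\theta\})\ge\rho(\theta)M(\theta+\Delta),\qquad\rho(\theta):=\frac{Q(\theta)}{Q(\theta+\Delta)}-1=O(\Delta).\tag{15}$$

Since $Q$ is log-concave, it increases up to $\theta^*$ and decreases afterwards on $[b,K]$. So the initial law is well defined and admissible.

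*Claim. If $\theta_n$ has an admissible law, then under either effort the law of $\theta_{n+1}$, conditional on retention, is admissible.*

Let $\sigma\in\{\alpha,1-\alpha\}$ be the probability of a negative report. For a function $F$, define

$$F^\circ(\theta)=(1-d(\theta))F(\theta)+d(\theta)F(\theta+\Delta),$$

$$F_\sigma(\theta)=(1-\sigma)F^\circ(\theta)+\sigma F^\circ(\theta+\Delta).$$

Let $\tilde\mu$ be the law of $\tilde\theta$ and $\tilde M$ its tail. For $\theta\in\Theta_n$ we have $\tilde M(\theta+a)=M_\sigma(\theta)$.

The ratio $M/Q$ remains nonincreasing at lattice points above $K$, where $M=0$. The ratio $M^\circ/Q^\circ$ at $\theta$ is a weighted average of $M/Q$ at $\theta$ and $\theta+\Delta$. It is therefore nonincreasing along the lattice. Repeating this argument shows that

$$M_\sigma/Q_\sigma\ \text{ is nonincreasing on }\Theta_n.\tag{16}$$

We next show that, for some constant $c_1>0$ and both values of $\sigma$,

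$$\frac{\partial}{\partial\theta}\ln\frac{Q_\sigma(\theta)}{Q(\theta+a)}\le-c_1\varepsilon\qquad\text{on }[b,K].\tag{17}$$

Taylor's formula gives

$$\begin{aligned}
Q^\circ(\theta)&=Q(\theta)+\varepsilon\gamma(\theta-b)Q'(\theta)+O(\varepsilon^{3/2}),\\
(1-\alpha)Q(\theta)+\alpha Q(\theta+\Delta)&=Q(\theta+\alpha\Delta)+\tfrac12\varepsilon Q''(\theta)+O(\varepsilon^{3/2}),\\
Q(\theta+a)&=Q(\theta+\alpha\Delta)-\varepsilon\gamma bQ'(\theta)+O(\varepsilon^{3/2}).
\end{aligned}$$

Since $Q$ is smooth, the first two derivatives of each remainder are also $O(\varepsilon^{3/2})$. Thus, in the $C^1$ norm on $[b,K]$,

$$\frac{Q_\alpha(\theta)}{Q(\theta+a)}=1+\varepsilon\,\frac{\frac12Q''+\gamma\theta Q'}{Q}+O(\varepsilon^{3/2}).$$

Lemma 1(2) now proves (17) for $\sigma=\alpha$.

For $\sigma=1-\alpha$, note that $Q^\circ\to Q$ in $C^2$. Hence $Q^\circ$ is log-concave on $[b,K+\Delta]$, and $R(\theta)=Q^\circ(\theta+\Delta)/Q^\circ(\theta)$ is nonincreasing on $[b,K]$. Because $\alpha<1/2$, the ratio

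$$\frac{Q_{1-\alpha}}{Q_\alpha}=\frac{\alpha+(1-\alpha)R}{1-\alpha+\alpha R}$$

increases with $R$. It is therefore nonincreasing in $\theta$, which proves (17) in this case too.

It remains to account for rounding and retention. Let $\mu^+$ be the unnormalized law of $\theta_{n+1}$ on the event of retention, and $M^+$ its tail. Take $\theta,\theta+\Delta\in\Theta_{n+1}$. If $\rho(\theta)\le0$, then (15) holds trivially for $\mu^+$.

If $\rho(\theta)>0$, then $\theta\ge b_1$, so $\theta-a$ and $\theta-a+\Delta$ belong to $\Theta_n$. By (16) and (17),

$$\frac{\tilde M(\theta)}{Q(\theta)}\ge e^{c_1\varepsilon\Delta}\,\frac{\tilde M(\theta+\Delta)}{Q(\theta+\Delta)},$$

and hence

$$\tilde\mu(\{\theta\})\ge\big(\rho(\theta)+c_1\varepsilon\Delta\big)\tilde M(\theta+\Delta).$$

Upward rounding reaches only the lowest rung, so $M^+(\theta+\Delta)\le\tilde M(\theta+\Delta)$. Using (13) and $\rho=O(\Delta)$, we conclude that

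$$\mu^+(\{\theta\})\ge\big(1-O(\varepsilon^{5/4})\big)\big(\rho(\theta)+c_1\varepsilon\Delta\big)M^+(\theta+\Delta)\ge\rho(\theta)M^+(\theta+\Delta).$$

Normalization preserves (15), so the claim is proved.

Within a round, the worker observes only his own efforts and the fact that he is still active. Each round starts with a fresh draw. By induction, his posterior about $\theta_n$ is admissible after every history.

### Step 3: Incentives

The lowest rung is $b+O(\sqrt\varepsilon)$, and $Q(b)=1$. So an admissible probability law satisfies $\Pr(\theta_n>t)\le Q(t)+O(\sqrt\varepsilon)$ for all $t\in[b,K]$. Since $w''<0$, Lemma 1(3) gives a constant $c_2>0$ such that, after every history,

$$\mathbb E\,w'(\theta_n)=w'(b)+\int_b^Kw''(t)\Pr(\theta_n>t)\,dt\ge m'+c_2.\tag{18}$$

Multiply all utilities by $\varepsilon/u$. Let $B\in[0,\delta^\ell]$ be the compliant continuation utility at the start of an isolation. By (14), the compliant utility at hidden reputation $\theta$ is $B+(1-B)U(\theta)$. By (3), the expected continuation utility given $\tilde\theta$ is exactly

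$$B+(1-B)\hat w(\tilde\theta).$$

Suppose the worker chooses $L$ once and complies afterwards. He saves $\varepsilon c/u=k\chi\sqrt\varepsilon$. He also raises the probability of a negative report by $1-2\alpha$, which costs him

$$\delta(1-B)(1-2\alpha)\,\mathbb E\big[\hat w(\theta_n+a-\Delta e_n)-\hat w(\theta_n+a-\Delta e_n-\Delta)\big].$$

Since $(1-2\alpha)\Delta=\chi\sqrt\varepsilon$, this cost equals

$$(1-B)\chi\sqrt\varepsilon\,\big(\mathbb E\,w'(\theta_n)+O(\varepsilon^{1/4})\big).$$

By (18), it exceeds $(1-\delta^\ell)m'\chi\sqrt\varepsilon\ge k\chi\sqrt\varepsilon$. So a single deviation is unprofitable after every history. Payoffs are bounded and discounted, and the one-shot deviation principle shows that compliance is optimal after every history.

### Step 4: The active fraction

The initial law is supported on $[\theta^*-\Delta,K]$. By (12), $U$ is at least some constant $1/C_0>0$ there. For a full round, (14) gives

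$$\varepsilon\,\mathbb E\tau\ge\mathbb E[1-\delta^\tau]\ge1/C_0 .$$

Rounds are independent and identically distributed. Also $\mathbb E\tau<\infty$, because (12) keeps $\pi$ bounded away from $1$ for fixed $\varepsilon$. The renewal-reward theorem gives

$$A=\frac{\mathbb E\tau}{\mathbb E\tau+\ell}\ge\frac1{1+C_0\varepsilon\ell}.\qquad∎$$
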